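# Justifying the Penalty Reformulation of Balanced Multi-modal Learning via One Blockwise Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced multi-modal learning can be posed as minimizing a fusion loss while every modality stays close to its own optimum. Fernando et al. replace this constraint by a penalty on the largest uni-modal optimality gap. Their main theorem says that, for smooth losses with the Polyak–Łojasiewicz (PL) property in each modality, a $\delta$-global or $\delta$-local solution of the penalty problem with weight of order $1/\delta$ also solves the constrained problem at tolerance $\mathcal O(\delta^2)$. Their argument passes through semi-smoothness, subdifferential calculus and a nonsmooth Kurdyka–Łojasiewicz (KL) inequality. We give a proof of a few lines that uses none of these. It compares the solution with one explicit point and applies the PL inequality once, to one modality. The proof covers global and local solutions together, and its bound is explicit and is sharp for exact solutions.

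## I. Introduction

Systems that fuse several sensing channels often learn one channel well and neglect the others. Fernando et al. [1] counter this by giving each of the $K$ modalities its own loss and tracking the largest optimality gap $g$ among these losses. With $f$ denoting the fusion loss, the target is the relaxed worst-case problem

$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le\epsilon. \tag{1}$$

Their method, MIMO, is built on the penalty problem

$$\min_z\ f(z)+\lambda g(z). \tag{2}$$

The link between the two is [1, Theorem 1]. For $\lambda$ of order $1/\delta$, a $\delta$-global (or local) solution of (2) is a $\delta$-global (or local) solution of (1) for some $\epsilon=\mathcal O(\delta^2)$. This theorem is the subject of the present paper.

### A. Nonsmoothness issue in the penalty analysis

A minimizer of (2) solves (1) at its own constraint level, by an observation that goes back to Everett [2]. The difficulty is to show that this level is small. Earlier work does so in two ways.

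The first way compares the solution with its projection onto $\{g=0\}$. In [3, Theorem 1], this handles approximate global solutions for a Lipschitz objective. It needs an error bound, which is derived from the PL condition by a separate theorem [4]. Hölderian error bounds are treated in [5], [6]. The projection may leave the region where a local solution is optimal, so local results need a further argument. Those in [3, Theorem 2] and [5, Theorem 2.8] concern exact local solutions.

The second way shows that the penalty has a small gradient and then applies a PL inequality. This is done for differentiable penalties in [3, Proposition 2] and [7, Lemma 4.3]. To carry it over to the maximum $g$, the proof in [1] invokes semi-smoothness, computes the subdifferential of $g$, proves a KL inequality for $g$, and converts approximate optimality into approximate stationarity. The last step is delicate when two modalities are nearly tied (see Section IV).

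### B. Our contributions

We prove the theorem without differentiating $g$ and without an error bound. The idea is to move *every* modality the same distance along its own steepest descent direction, and then to examine the modality that is worst *after* the move. A single inequality shows that this modality had a small gradient and was nearly the worst before the move. Its own PL inequality then finishes the proof.

We also make explicit what the $\mathcal O$-constant depends on. For global solutions it depends only on the problem. For local solutions it involves the gradient of $f$ at the solution, as it does in [1], and we show that this dependence cannot be dropped.

Several ingredients are borrowed. A normalized trial step of length about $\delta$ appears in [1], where it follows a subgradient of the whole penalized objective. Passing from a small gradient to a small gap is the mechanism of [3], [7]. Decreasing several objectives at once is classical in minimax and multi-objective optimization [8], [9]. The simplification comes from normalizing block by block and selecting the modality at the trial point.

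## II. Preliminaries

This section fixes the notation for the learning model and the meaning of an approximate solution.

### A. Multi-modal sensor learning

Write the parameters as $z=(z_0,z_1,\dots,z_K)$, with the Euclidean norm. The block $z_0$ is the fusion head. For $k\in[K]:=\{1,\dots,K\}$, the block $z_k$ holds the encoder and the uni-modal head of modality $k$. The uni-modal loss $f_{m_k}$ depends on $z_k$ alone and has minimum $f^*_{m_k}$. Set

$$h_k(z_k):=f_{m_k}(z_k)-f^*_{m_k}\ge0,\qquad g(z):=\max_{k\in[K]}h_k(z_k).$$

We regard the fusion loss $f$ as a function of all of $z$. In the notation of [1], $z_0=\vartheta_{mm}$, $z_k=\Theta_{m_k}$, $f=f_{mm}$ and $\delta=\epsilon_\lambda$.

### B. Approximate solutions

**Definition 1.** Let $\delta\ge0$ and $R\in(0,\infty]$. A feasible point $x$ of a problem with objective $\phi$ is a *$(\delta,R)$-solution* if $\phi(x)\le\phi(z)+\delta$ for all feasible $z$ with $\|z-x\|\le R$.

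The case $R=\infty$ is a $\delta$-global solution, and the case $R<\infty$ is a $\delta$-local solution.

## III. Penalty Reformulation via One Blockwise Step

We first state the theorem under the two assumptions of [1], and then discuss its constant.

### A. Relation between the two problems

**Assumption 1 (PL condition).** There is $\mu>0$ such that $\|\nabla h_k(z_k)\|^2\ge\mu\,h_k(z_k)$ for all $k\in[K]$ and all $z_k$.

**Definition 2.** A differentiable function $\phi$ is *$M$-smooth* if $\nabla\phi$ is $M$-Lipschitz.

**Assumption 2 (Smoothness).** There are $L_f,L>0$ such that $f$ is $L_f$-smooth and every $h_k$ is $L$-smooth.

Our only tool is the descent lemma. For an $M$-smooth $\phi$,

$$\phi(z+d)-\phi(z)=\int_0^1\langle\nabla\phi(z+td),d\rangle\,dt\le\langle\nabla\phi(z),d\rangle+\frac M2\|d\|^2. \tag{3}$$

**Theorem 1 (Penalty solutions solve the relaxed problem).** *Let Assumptions 1–2 hold, and let $x$ be a $(\delta,R)$-solution of (2) with $\lambda>0$. Put $\epsilon:=g(x)$ and $G:=\|\nabla_{(z_1,\dots,z_K)}f(x)\|$. Then $x$ is a $(\delta,R)$-solution of (1), and for every real $r$ with $0<r\le R/\sqrt K$,*

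$$\epsilon\le B+\frac{B^2}{\mu r^2},\qquad B:=\frac{\delta+\sqrt K\,Gr+KL_fr^2/2}{\lambda}+\frac{Lr^2}{2}. \tag{4}$$

*In particular, if $0<\delta\le\min\{1,R/\sqrt K\}$ and $\lambda\ge c/\delta$ for a constant $c>0$, then*

$$\epsilon\le\Big(C+\frac{C^2}{\mu}\Big)\delta^2,\qquad C:=\frac{1+\sqrt K\,G+KL_f/2}{c}+\frac L2. \tag{5}$$

Appendix A contains the complete proof.

**Remark 1.** Bound (5) is the conclusion $\epsilon=\mathcal O(\delta^2)$ of [1, Theorem 1], in both the global and the local case. The condition written there as $\lambda=\mathcal O(\delta^{-1})$ is used in its proof as $1/\lambda=\mathcal O(\delta)$, which is our condition. That proof also treats $R$ and $G$ as constants; the latter is absorbed when $G/\lambda$ is replaced by $\mathcal O(1/\lambda)$. Bound (5) allows slightly more, since the radius may shrink to $\sqrt K\delta$.

### B. Dependence of the constant

For global solutions, $G$ stays bounded as $\delta\to0$ without any further assumption. Indeed, if (2) has an approximate global solution for some weight $\lambda_0$, then $f+\lambda_0g$ is bounded below, and this suffices. For a nonnegative loss one can take $\lambda_0=0$.

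**Proposition 1 (Uniform constant for global solutions).** *Let Assumption 2 hold, and let $f+\lambda_0g$ be bounded below for some $\lambda_0\ge0$. There is a constant $G_0$, independent of $x$, $\delta$ and $\lambda$, such that $\|\nabla f(x)\|\le G_0$ for every $\delta$-global solution $x$ of (2) with $\delta\le1$ and $\lambda\ge K\lambda_0+1$.*

Proposition 1 is proved in Appendix B. It is a supplement and plays no part in the proof of Theorem 1.

## IV. Examples

Three examples with scalar blocks show the limits of the theorem and the reason for the blockwise step. Parameters that are not mentioned do not enter the losses.

**Sharpness for exact solutions.** Taking $\delta=0$ and letting $r\downarrow0$ in (4) gives

$$g(x)\le\frac{KG^2}{\mu\lambda^2} \tag{6}$$

for every exact local solution of (2). To see that equality can hold, let $h_k(z_k)=\mu z_k^2/4$ and $f(z)=-\sum_{k=1}^Kz_k$, so that $G^2=K$. With $s=\max_k|z_k|$, we have $f+\lambda g\ge-Ks+\lambda\mu s^2/4$, with equality when every $z_k=s$. Hence $x_k=2K/(\lambda\mu)$ defines a global solution, and $g(x)=K^2/(\mu\lambda^2)$ attains (6). In particular, a lower bound on $\lambda$ of order $1/\delta$ is necessary for $\epsilon=\mathcal O(\delta^2)$.

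**Role of $G$ for local solutions.** Let $K=1$, $h_1(z_1)=z_1^2/2$ and $f(z)=z_0(1-z_1)-\cos z_0$. Both assumptions hold. Take $\lambda=2\pi n$ for a positive integer $n$, and $x=(\lambda,1)$. Moving from $x$ by $(a,b)$ with $|a|\le1$ changes $f+\lambda g$ by

$$1-\cos a-ab+\frac\lambda2b^2\ \ge\ \frac{a^2}{4}-ab+b^2\ \ge\ 0.$$

So $x$ is a $(0,1)$-solution for every $n$, while $g(x)=1/2$ and $G=\lambda$. Under Assumptions 1–2, no version of (5) can therefore hold for all local solutions with a constant independent of $G$.

**Why every modality is moved.** Let $f=0$, $K=2$, $h_k(z_k)=z_k^2$ and $\lambda=1/\delta$. Fix $0<\eta<t<1$. The point $x=(\delta,(1-\eta)\delta)$ is a $\delta$-global solution of (2), and $\nabla g(x)=(2\delta,0)$. After a step of length $t\delta$ against this gradient, inequality (3) with $M=L=2$ would predict $g\le(1-t)^2\delta^2$. The true value is the larger number $(1-\eta)^2\delta^2$.

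Thus $g$ does not inherit the quadratic upper bound of its components. The proof in [1] uses a bound of this form with a subgradient at the starting point, so that step does not hold as written near ties. Our proof applies (3) only to $f$ and to a single $h_k$.

## V. Conclusions and Future Work

The penalty theorem of [1] follows from the descent lemma at one trial point and one use of the PL inequality. The argument gives an explicit bound for every accuracy, penalty weight and radius. It relies on the modalities having disjoint parameter blocks, as they do in the late-fusion model of [1]. With shared parameters their descent directions can conflict, and it would be useful to find natural conditions that give the same bound in that setting.

## References

[1] H. Fernando, Q. Xiao, P. Ram, Y. Zhou, H. Samulowitz, N. Baracaldo, and T. Chen, "Balancing multi-modal sensor learning via multi-objective optimization," arXiv:2511.06686, 2025.

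[2] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, no. 3, pp. 399–417, 1963.

[3] H. Shen, Q. Xiao, and T. Chen, "On penalty-based bilevel gradient descent method," arXiv:2302.05185. Conference version by H. Shen and T. Chen in *Proc. ICML*, 2023.

[4] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[5] P. Chen, X. Shi, R. Jiang, and J. Wang, "Penalty-based methods for simple bilevel optimization under Hölderian error bounds," arXiv:2402.02155, 2024.

[6] W. Song, X. Shi, and R. Jiang, "Sharp regularization bounds for simple bilevel optimization: A value function approach," arXiv:2612.28016, 2026.

[7] F. Goyens and G. N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints," arXiv:2601.02134, 2026.

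[8] V. F. Dem'yanov and V. N. Malozemov, *Introduction to Minimax*. Wiley, 1974.

[9] J. Fliege and B. F. Svaiter, "Steepest descent methods for multicriteria optimization," *Mathematical Methods of Operations Research*, vol. 51, pp. 479–494, 2000.

## Appendix A. Proof of Theorem 1

*Proof.* If $\|z-x\|\le R$ and $g(z)\le\epsilon=g(x)$, then

$$f(x)\le f(z)+\lambda\big(g(z)-g(x)\big)+\delta\le f(z)+\delta.$$

So $x$ is a $(\delta,R)$-solution of (1).

To bound $g(x)$, let $u_k$ be the unit vector along $\nabla h_k(x_k)$, or any unit vector if this gradient is zero. Set

$$y:=(x_0,\ x_1-ru_1,\ \dots,\ x_K-ru_K),$$

and choose $j$ with $g(y)=h_j(y_j)$. Since $\|y-x\|=\sqrt K\,r\le R$, we may compare $x$ with $y$ in (2). Doing so, and then applying (3) to $h_j$ and to $f$, gives

$$g(x)\ \le\ h_j(y_j)+\frac{\delta+f(y)-f(x)}{\lambda}\ \le\ h_j(x_j)-r\|\nabla h_j(x_j)\|+B. \tag{7}$$

Because $h_j(x_j)\le g(x)$, inequality (7) forces $\|\nabla h_j(x_j)\|\le B/r$. Assumption 1 then gives $h_j(x_j)\le B^2/(\mu r^2)$. Substituting this into (7) proves (4).

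Under the conditions of (5), take $r=\delta$. Then $B\le C\delta^2$, and (5) follows from (4). ∎

## Appendix B. Proof of Proposition 1

*Proof.* Let $b:=\inf(f+\lambda_0g)$ and $H(z):=\sum_{k=1}^Kh_k(z_k)$. Then $g\le H\le Kg$, and $H$ is $L$-smooth because the blocks are disjoint. Hence $Q:=f+\lambda_0H-b$ is nonnegative and $(L_f+\lambda_0L)$-smooth.

Fix a point $\bar z$ with $g(\bar z)=0$, obtained by minimizing each $h_k$ in its own block. Using $\lambda\ge K\lambda_0+1$ and comparing $x$ with $\bar z$, we get

$$Q(x)+g(x)\le f(x)+\lambda g(x)-b\le f(\bar z)+1-b=:D.$$

Thus $Q(x)\le D$ and $H(x)\le KD$.

Every nonnegative $M$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2M\phi$, by (3) with $d=-\nabla\phi(z)/M$. Applying this to $Q$ and $H$ gives

$$\|\nabla f(x)\|\le\|\nabla Q(x)\|+\lambda_0\|\nabla H(x)\|\le\sqrt{2(L_f+\lambda_0L)D}+\lambda_0\sqrt{2LKD}=:G_0.\qquad∎$$
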